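\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{maintheorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bt}{{\boldsymbol\tau}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title[Sharp synchronization rate with time delays]{The sharp synchronization rate of strongly coupled Kuramoto oscillators with time delays: cycles and random lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

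\begin{document}
\allowdisplaybreaks

\begin{abstract}
We determine how fast Kuramoto oscillators on a fixed strongly connected digraph synchronize when the pair-dependent delays are fixed and positive, the natural frequencies are fixed, and the coupling strength $\kappa$ tends to infinity. For initial histories in an arc shorter than a half circle, the worst-case distance to the phase-locked state is comparable to $e^{-\Lambda t}$, uniformly in $\kappa$ and $t$. The rate $\Lambda$ is given asymptotically by the shortest vector of an explicit lattice, whose dimension is the number $b$ of independent cycles of the network. Equal delays give $\Lambda\asymp\kappa^{-2}$, whereas almost every choice of delays gives $\Lambda=\kappa^{-2/b+o(1)}$. For random delays with a density, the normalized rate converges in law to the squared minimal length of a Haar-random lattice. Its best value under tuning of the delays converges to Hermite's constant in dimension $b$.
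\end{abstract}

\maketitle

\section{Introduction}

Oscillators that exchange signals tend to settle on a common rhythm, and the Kuramoto model \cite{Ku84} is the standard setting in which to study this. When the signals are instantaneous, the rate of synchronization grows linearly with the coupling strength. In the present work we find the law that replaces this one when each link has its own transmission time.

Let $\cG=(\mathcal V,\cE)$ be a strongly connected digraph without loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. An arc $e=(i,j)$ means that $j$ transmits to $i$, with a delay $\tau_e=\tau_{ij}>0$. We write $\cE_i$ for the set of arcs of the form $(i,j)$, $\bt=(\tau_e)_{e\in\cE}$, and $\tau=\max_e\tau_e$. The phases obey
\begin{equation}\label{main}
\dot\theta_i(t)=\Omega_i+K\sum_{(i,j)\in\cE_i}\sin\big(\theta_j(t-\tau_{ij})-\theta_i(t)\big),\qquad K:=\frac{\kappa}{N-1},\quad t>0,
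\end{equation}
with continuous real initial data on $[-\tau,0]$. The feature of the network that will matter is its number of independent cycles,
\[
b:=|\cE|-N+1 .
\]
A directed ring has $b=1$, and the all-to-all network has $b=(N-1)^2$.

For a solution $\theta$, and for any function $u=(u_1,\dots,u_N)$, we use the diameters
\[
d_\omega(t):=\max_{i,j}|\dot\theta_i(t)-\dot\theta_j(t)|,\qquad D_u(t):=\max_{i,j}\ \max_{s,s'\in[t-\tau,t]}|u_i(s)-u_j(s')| .
\]

\begin{definition}
A phase-locked state is a solution $\theta^*_i(t)=\nu t+\varphi_i$ of \eqref{main}. Its mismatches are the angles $\alpha_e\in(-\pi,\pi]$ with $\alpha_e\equiv\varphi_j-\varphi_i-\nu\tau_e$ modulo $2\pi$, where $e=(i,j)$. Given $D\in(0,\pi)$ and $\eps>0$, the synchronization time $t_\eps$ is the infimum of the times after which $d_\omega\le\eps$ holds for every solution with $D_\theta(0)\le D$.
\end{definition}

Carty, Choi, Cicolani and Pignotti \cite{CCCP} proved that $d_\omega(t)\to0$ if $D_\theta(0)<\pi$, the coupling is large and the delays are small; see also \cite{CP21,DHK20,SPMA12}. Their hypotheses force $\kappa\tau<\pi/2$, and they obtain an exponential rate for the all-to-all network. With long random delays, their simulations show the all-to-all network synchronizing while the ring keeps oscillating. This raises the question of how coupling, topology and delays together set the speed of synchronization when $\kappa\tau$ is large.

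We answer this question. Let $\ell(\Gamma)$ be the length of a shortest nonzero vector of a Euclidean lattice $\Gamma$. Hermite's constant $\gamma_b$ is the maximum of $\ell^2$ over lattices of covolume one in $\R^b$; it is attained by the densest lattice packing of spheres \cite{CS99}. The following statement summarizes Theorems \ref{thm_gap}, \ref{thm_nl} and \ref{thm_typ}.

\begin{maintheorem}
Fix $\cG$, the natural frequencies and $D\in(0,\pi)$. For every $\bt\in(0,\infty)^\cE$ and all large $\kappa$, there are a phase-locked state $\theta^*$ and a number $\Lambda=\Lambda(\kappa,\bt)>0$ such that
\[
C^{-1}e^{-\Lambda t}\le\sup_{D_\theta(0)\le D}D_{\theta-\theta^*}(t)\le Ce^{-\Lambda t}\qquad\text{for all }t\ge0,
\]
with $C$ independent of $\kappa$. Let $\Lambda_*$ be the explicit multiple of $\kappa^{-2/b}$ defined in \eqref{Lstar}. As $\kappa\to\infty$, the following hold.
\begin{itemize}
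\item[(i)] (all delays) We have $c\kappa^{-2}\le\Lambda\le(\gamma_b+o(1))\Lambda_*$ for some $c>0$. If the delays are equal, then $\Lambda\asymp\kappa^{-2}$.
\item[(ii)] (typical delays) For almost every $\bt$ we have $\Lambda=\kappa^{-2/b+o(1)}$ and, if $b\ge2$,
\[
t_\eps=\Big(1-\frac1b+o(1)\Big)\frac{\log\kappa}{\Lambda}\qquad\text{for each fixed }\eps>0.
\]
\item[(iii)] (random delays) If $\bt$ is random with a density, then $\Lambda/\Lambda_*$ converges in law to $\ell(\mathbf L)^2$, where $\mathbf L$ is a Haar-random lattice of covolume one in $\R^b$.
\item[(iv)] (optimal delays) The supremum of $\Lambda/\Lambda_*$ over any closed ball of positive radius in $(0,\infty)^\cE$ converges to $\gamma_b$.
\end{itemize}
\end{maintheorem}

Thus the rate always tends to zero at strong coupling. Unequal delays reduce this slowdown by a power of $\kappa$, and every additional arc improves the exponent. Our constants depend on the graph, and the regime is complementary to that of \cite{CCCP}.

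Stability and convergence results that allow long delays are known; see \cite{ES03,PJM10}. Linear rates for a common delay were computed in \cite{JMAJ14}. The slow relaxation caused by a single long delay, which corresponds to the exponent $2$ in (i), is also well understood \cite{LWY11,YG17}. L\"ucken, Pade and Knauer \cite{LPK15} showed that time shifts reduce the delays of a network to $b$ essential ones, and the sensitivity of characteristic roots to the arithmetic of the delays is classical \cite{AH80}. To our knowledge, the law $\kappa^{-2/b}$, its constant and limit distribution, and its validity for the nonlinear system on a half circle are new.

The main difficulty is nonlinear. The spectral gap closes as $\kappa\to\infty$, the data are not small, and on a half circle the coefficients $\cos(\theta_j(t-\tau_{ij})-\theta_i(t))$ of the frequency equation can be negative. We first prove that the mismatch along each arc relaxes like $t^{-1/2}$, uniformly in $\kappa$. This makes the nonlinearity small by the time the gap takes effect.

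Several tools are borrowed. We use the Bernoulli-part decomposition of random walks (see \cite{Li92}) and the exponential substitution for parabolic equations with quadratic growth \cite{LSU68}. The metric on the cycle space and the eigenvalue expansion are continuous-time versions of those in the Kotani--Sunada theory of crystal lattices; see \cite{IKK17}. Random lattices play a similar role for Frobenius numbers \cite{Ma10} and for mixing on cyclic groups, where Hough \cite{Ho17} also uses shortest vectors and sphere packing.

Section \ref{sec_mis} proves the decay of the mismatches, and Section \ref{sec_gap} computes the spectral gap. Section \ref{sec_nl} combines them into the two-sided nonlinear estimate. Section \ref{sec_typ} treats typical, random and optimal delays, and Section \ref{sec_ex} gives examples.

\section{Uniform-in-coupling decay of phase mismatches}\label{sec_mis}

In Sections \ref{sec_mis}--\ref{sec_nl} we fix $a\in[0,\pi/2)$, $D\in(0,\pi-2a)$ and a compact set $\cT\subset(0,\infty)^\cE$, and we assume that
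\begin{equation}\label{H}
\bt\in\cT,\qquad K\ge1,\qquad \theta^*\text{ is a phase-locked state with }\max_e|\alpha_e|\le a .
\end{equation}
The natural frequencies are otherwise arbitrary. Constants $c,C>0$ and implied constants depend only on $\cG,a,D,\cT$.

For $e=(i,j)$ put $w_e:=\cos\alpha_e\in[\cos a,1]$, $w_i:=\sum_{e\in\cE_i}w_e$, and
\[
\nabla_eu(t):=u_j(t-\tau_e)-u_i(t),\qquad Y_u(t):=\max_e|\nabla_eu(t)|,\qquad(\cL u)_i:=\sum_{e\in\cE_i}w_e\nabla_eu .
\]
With $f_e(y):=\sin(\alpha_e+y)-\sin\alpha_e$, the deviation $u=\theta-\theta^*$ satisfies
\begin{equation}\label{nl}
\dot u_i=K\sum_{e\in\cE_i}f_e(\nabla_eu)=K(\cL u+g)_i,\qquad|g|\le CY_u^2 .
\end{equation}
The linearized system is
\begin{equation}\label{lin}
\dot H=K\cL H .
\end{equation}

We will use the comparison principle: if $\dot v\le K\cL v$ for a.e.\ $t>t_0$ and $v\le0$ on $[t_0-\tau,t_0]$, then $v\le0$ afterwards. It follows by using an integrating factor on successive intervals of length $\min_e\tau_e$, and it also holds for bounded nonnegative time-dependent weights. Let $P_{t_0}F$ be the solution of \eqref{lin} for $t>t_0$ that equals $F$ on $[t_0-\tau,t_0]$. The operator $P_{t_0}$ is positive and preserves constants. Hence
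\[
(P_{t_0}F)_i(t)=\int F\,d\mu^{t_0}_{i,t}
\]
for a probability measure $\mu^{t_0}_{i,t}$ on $\mathcal V\times[t_0-\tau,t_0]$.

\subsection{Linear estimates}

\begin{lemma}\label{lem_force}
Let $\dot v=K(\cL v+g)$ for $t>t_0$, with $g$ locally bounded and $v=0$ on $[t_0-\tau,t_0]$.
\begin{itemize}
\item[(i)] We have $|v(t)|\le C(1+t-t_0)\sup_{[t_0,t]}|g|$.
\item[(ii)] Let $X$ stand for $Y$ or $D$. Suppose that $X_H(t)\le C\Phi(t)D_H(0)$ for all solutions of \eqref{lin} and $t\ge0$, where $\Phi$ is nonincreasing, $\Phi(0)\ge1$ and $\Phi(t)\le C\Phi(t+1)$. Then
\[
X_v(t)\le C\sum_{0\le n\le t-t_0}\Phi(t-t_0-n)\,g_n,\qquad g_n:=\sup\{|g(s)|:t_0+n\le s\le\min(t,t_0+n+1)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $z_i(s)=A(s-t_0+\tau)$ we have $\dot z_i-K(\cL z)_i=A+KA\sum_{e\in\cE_i}w_e\tau_e$. Comparing $\pm v$ with $z$ for $A=C\sup|g|$ gives (i). For (ii), split $g$ into its restrictions to the unit intervals. By (i), the response to the $n$-th piece is at most $Cg_n$ up to time $t_0+n+1$. After that time it solves \eqref{lin}, and the hypothesis applies.
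\end{proof}

\begin{lemma}\label{lem_grad}
Let $H$ solve \eqref{lin} for $t>0$, with $|H|\le1$. Let $e=(i,j)\in\cE$, and let $\sigma^2$ be the variance of $H$ under $\mu^0_{i,t}$. Then
\begin{equation}\label{grad_var}
|\nabla_eH(t)|\le C\big(\sigma t^{-1/2}+t^{-1}\big).
\end{equation}
In particular, every solution of \eqref{lin} satisfies
\begin{equation}\label{grad}
Y_H(t)\le C(1+t)^{-1/2}D_H(0).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $t$ is large.

\medskip\noindent{\bf Step I.} Consider the following walk, which runs backward in time. From $(l,s)$ it draws an exponential time $W$ of rate $Kw_l$, picks $e'=(l,l')\in\cE_l$ with probability $w_{e'}/w_l$, and moves to $(l',s-W-\tau_{e'})$. Given $t_1$, we stop it at $(l,t_1)$ if $s-W\le t_1$, and at its new position if that has time coordinate at most $t_1$. If $H$ solves \eqref{lin} after $t_1$, then
\[
H_l(s)=e^{-Kw_l(s-t_1)}H_l(t_1)+\int_0^{s-t_1}Ke^{-Kw_lr}\sum_{e'\in\cE_l}w_{e'}H_{l'}(s-r-\tau_{e'})\,dr .
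\]
Thus $H$ is a martingale along the stopped walk, and the final position of the walk started at $(i,t)$ has law $\mu^{t_1}_{i,t}$.

The durations of the excursions of the unstopped walk from $i$ to $i$ are independent with a common law $\mathsf Q$. For $k\in\{Kw_i,2Kw_i\}$, let $\mathsf Q_k$ be the law of the duration when the first arc is $e$ and the first waiting time $W_k$ has rate $k$. These laws have bounded second moments, since $K\ge1$. Comparing the densities of the first step gives $\mathsf Q\ge2p_0\mathsf Q_k$ with $p_0=w_e/(4w_i)$. Therefore
\begin{equation}\label{mix}
\tfrac12(\delta_0+\mathsf Q)=p_0\delta_0+p_0\mathsf Q_k+(1-2p_0)\mathsf Q'
\end{equation}
for a probability measure $\mathsf Q'$.

\medskip\noindent{\bf Step II.} Let $H$ solve \eqref{lin} after some $t_1\in[0,t/2]$, with $|H|\le1$ and with variance $\sigma_1^2$ under $\mu^{t_1}_{i,t}$. We claim that
\begin{equation}\label{Sk}
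\mathcal S_kH:=\EE\big[H_j(t-\tau_e-W_k);\,W_k\le t/4\big]-H_i(t)=O\big(\sigma_1t^{-1/2}+t^{-1}\big).
\end{equation}
Let $S_n$ be a sum of $n$ independent samples from the mixture \eqref{mix}. Let $n_0$ and $n_1$ count the samples drawn from its first and second components, and let $Z$ be independent with law $\mathsf Q_k$. Put $h(s)=H_i(s)-H_i(t)$ for $s>t_1$, and $h(s)=0$ otherwise. By symmetry among the samples,
\[
\EE\big[(n_1-n_0)h(t-S_n)\big]=np_0\big(\EE h(t-Z-S_{n-1})-\EE h(t-S_{n-1})\big).
\]
Take $n=\lfloor ct\rfloor$ with $c$ small. Chebyshev's inequality gives $\mathbb P(S_n+Z\ge t/2)\le C/t$. Each of $S_{n-1}$ and $S_n$ is distributed as the duration of an independent binomial number of excursions. Optional stopping therefore yields
\[
\EE h(t-S_{n-1})=O(1/t),\qquad\EE h(t-Z-S_{n-1})=\mathcal S_kH+O(1/t),\qquad\EE h(t-S_n)^2\le\sigma_1^2 .
\]
Since $\EE(n_1-n_0)^2=2np_0$, the Cauchy--Schwarz inequality proves \eqref{Sk}.

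\medskip\noindent{\bf Step III.} Let $H$ be as in the lemma. Then $\dot H/k$ solves \eqref{lin} after time $\tau$ and is bounded by $C$. Integration by parts gives
\[
\nabla_eH(t)-\dot H_i(t)/k=\mathcal S_kH+\mathcal S_k(\dot H/k)+O(e^{-ct}).
\]
Using both values of $k$, we eliminate $\dot H_i(t)$ and find
\[
|\nabla_eH(t)|\le3\max_k\big(|\mathcal S_kH|+|\mathcal S_k(\dot H/k)|\big)+Ce^{-ct}.
\]
With \eqref{Sk}, this proves \eqref{grad}. Consequently $|\dot H|/k\le Ct^{-1/2}$ on $[t/2-\tau,\infty)$. Applying \eqref{Sk} to $\dot H/k$ with $t_1=t/2$ now gives $|\mathcal S_k(\dot H/k)|\le C/t$. Applying it to $H$ with $t_1=0$ then gives \eqref{grad_var}.
\end{proof}

\subsection{Nonlinear estimates}

Let $u$ solve \eqref{nl} with $D_u(0)\le D$. After adding a constant, its initial values lie in $[0,D]$.

\begin{lemma}\label{lem_sub}
The solution stays in $[0,D]$, and $D_u$ is nonincreasing. There is a constant $\varrho>0$ such that $e^{\pm\varrho u}\le P_{t_0}e^{\pm\varrho u}$ on $[t_0-\tau,\infty)$ for every $t_0\ge0$.
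\end{lemma}

\begin{proof}
We have $f_e(y)=2\cos(\alpha_e+y/2)\sin(y/2)$ and $a+D/2<\pi/2$. Hence $c\le f_e(y)/y\le1$ for $0<|y|\le D$. Modify $f_e$ outside $[-D,D]$ so that this holds everywhere. The comparison principle with weights $f_e(\nabla_eu)/\nabla_eu$ shows that the modified solution stays in the range of any of its history segments. The modification is therefore never used, and the first assertion follows.

Next we claim that, for $\varrho$ large,
\[
f_e(y)\le w_e\,\frac{e^{\varrho y}-1}{\varrho}\qquad\text{for }|y|\le D .
\]
The right side increases with $\varrho$. Since $f_e(y)\le w_ey+y^2/2$, the inequality holds on some interval $|y|\le y_0$ for all $\varrho\ge2/\cos a$. As $\varrho\to\infty$, the right side tends uniformly to $+\infty$ on $[y_0,D]$. It tends uniformly to $0$ on $[-D,-y_0]$, where $f_e\le-cy_0$. This proves the claim.

It follows that $F=e^{\varrho u}$ satisfies $\dot F\le K\cL F$, and comparison applies. The same argument works for $-u$, which solves \eqref{nl} with $-\alpha_e$ in place of $\alpha_e$.
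\end{proof}

The diameter $D_u$ need not become small in a time independent of $K$. The next lemma shows that the oscillation seen from a single point does. For $1\le L\le t$ define
\[
G_{i,t}(L):=\frac1\varrho\log\left(\int e^{\varrho u}\,d\mu^{t-L}_{i,t}\int e^{-\varrho u}\,d\mu^{t-L}_{i,t}\right)\in[0,D].
\]
If $U,U'$ are independent samples of $u$ under $\mu^{t-L}_{i,t}$, the product equals $\EE\cosh\varrho(U-U')\ge1+\varrho^2\operatorname{Var}U$. Thus
\begin{equation}\label{varG}
\operatorname{Var}U\le CG_{i,t}(L).
\end{equation}

\begin{lemma}\label{lem_osc}
For every $\eta>0$ there is $A_\eta\ge1$, depending only on $\eta,\cG,a,D,\cT$, such that $G_{i,t}(L)\le\eta$ whenever $L\ge1$ and $t\ge A_\eta L$.
\end{lemma}

\begin{proof}
Fix $i,t$, and write $G=G_{i,t}$ and $\mu=\mu_{i,t}^{t-L}$. Let $A\ge2$ with $AL\le t$, and put $H^\pm=P_{t-AL}e^{\pm\varrho u}$. Under $\mu$, the function $H^\pm$ has mean $h^\pm:=H^\pm_i(t)$. Its variance is $v_i(t)$, where $v=P_{t-L}[(H^\pm)^2]-(H^\pm)^2$. This function vanishes on $[t-L-\tau,t-L]$ and satisfies
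\[
\dot v_l=K(\cL v)_l+K\sum_{e\in\cE_l}w_e(\nabla_eH^\pm)^2 .
\]
By \eqref{grad} and Lemma \ref{lem_force}(i), the variance is at most $C(1+L)/((A-1)L)\le C/A$.

The interval $I=[-\varrho^{-1}\log h^-,\varrho^{-1}\log h^+]\subset[0,D]$ has length $G(AL)$. Lemma \ref{lem_sub} gives $-\varrho^{-1}\log H^-\le u\le\varrho^{-1}\log H^+$, and hence
\[
\int\operatorname{dist}(u,I)\,d\mu\le C\int\big(|H^+-h^+|+|H^--h^-|\big)\,d\mu\le CA^{-1/2}.
\]
By Kantorovich's inequality, a random variable $X$ with values in an interval of length $x$ satisfies $\EE e^{\varrho X}\,\EE e^{-\varrho X}\le\cosh^2(\varrho x/2)$. We apply this to the projection of $u$ onto $I$ and obtain
\[
G(L)\le\Psi(G(AL))+CA^{-1/2},\qquad\Psi(x):=\frac2\varrho\log\cosh\frac{\varrho x}2 .
\]
Both $\Psi(x)$ and $x-\Psi(x)$ are strictly increasing on $[0,\infty)$ and vanish at $0$. Put $d=(\eta-\Psi(\eta))/2$, and fix $A$ with $CA^{-1/2}\le d$. Then $G(L)\le\max\{\eta,G(AL)-d\}$. Iterating, we may take $A_\eta=A^{\lceil D/d\rceil}$.
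\end{proof}

\begin{lemma}\label{lem_nlgrad}
We have $Y_u(t)\le C(1+t)^{-1/2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
With $H^\pm=P_{t-L}e^{\pm\varrho u}$, Lemma \ref{lem_sub} and \eqref{grad} give
\[
\pm\nabla_eu(t)\le\varrho^{-1}\log\big(H_j^\pm(t-\tau_e)H_i^\mp(t)\big)\le G_{i,t}(L)+CL^{-1/2}.
\]
By Lemma \ref{lem_osc}, it follows that $Y_u(t)\to0$ uniformly over all the parameters and data under consideration.

Suppose now that $Y_u\le\eps$ on $[t_0,\infty)$. Let $L\ge1$ and $t\ge t_0+A_\eta L$, and write $u=P_{t-L}u+v$. We estimate the first term by \eqref{grad_var}, \eqref{varG} and Lemma \ref{lem_osc}, and the second by Lemma \ref{lem_force}(ii) and \eqref{grad}. This gives
\[
Y_u(t)\le C_1\big(\eta^{1/2}L^{-1/2}+L^{-1}+L^{1/2}\eps^2\big)
\]
with $C_1\ge1$ independent of $\eta$. Choose $\eta=(6C_1)^{-4}$ and $L=(6C_1\eps)^{-2}$. If $\eps\le\eps_0:=(6C_1)^{-3}$, each of the three contributions is at most $\eps/6$. So the bound $\eps$ is halved after an additional time $C\eps^{-2}$. Consequently $Y_u\le2^{-n}\eps_0$ after time $C4^n$ for all $n\ge0$. Since $Y_u\le D$ at all times, the lemma follows.
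\end{proof}

\section{Spectral gap of the linearized system}\label{sec_gap}

For $h\in\R^N$ and $e=(i,j)$ put $(dh)_e=h_j-h_i$. The space $\cH:=\R^\cE/d\R^N$ has dimension $b$. Given a spanning tree of the underlying multigraph, every class has a unique representative that vanishes on the tree. In the resulting coordinates, the image $\cH_\Z$ of $\Z^\cE$ is $\Z^b$.

Let $p$ be the stationary probability vector of the Markov chain that jumps from $i$ to $j$ at rate $w_{(i,j)}$. The functional
\[
J(z):=\sum_{e=(i,j)}p_iw_ez_e
\]
vanishes on $d\R^N$, so it is defined on $\cH$. Every class has a unique representative $z^\natural$ such that
\begin{equation}\label{harm}
\sum_{e\in\cE_i}w_ez_e^\natural=J(z)\qquad\text{for all }i .
\end{equation}
Indeed, for $z^\natural=z+dh$ this is a Poisson equation for $h$ whose right side has zero mean under $p$. We make $\cH$ a Euclidean space by setting
\[
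\|z\|^2:=\sum_{e=(i,j)}p_iw_e(z_e^\natural)^2 ,
\]
and we write $V$ for the covolume of $\cH_\Z$.

\begin{definition}
Let $\bar\tau:=J(\bt)$ and $m:=\bar\tau+1/K$. The delay lattice is
\[
\Gamma:=B\cH_\Z\subset\cH,\qquad Bz:=z-\frac{J(z)}{m}\,\bt .
\]
\end{definition}

The map $B$ fixes $\ker J$ and divides $\bt$ by $1+K\bar\tau$. Hence $\Gamma$ has covolume $V/(1+K\bar\tau)$, and $\|B^{-1}\|\le CK$. With $\ell:=\ell(\Gamma)$, this gives
\begin{equation}\label{mink}
cK^{-2}\le\ell^2\le\gamma_b\Big(\frac{V}{1+K\bar\tau}\Big)^{2/b}.
\end{equation}

For $z\in\mathbb C^\cE$, let $\mathsf A(z)$ be the matrix with diagonal entries $-w_i$, with entry $w_ee^{-z_e}$ at each position $e=(i,j)\in\cE$, and with zeros elsewhere. The characteristic matrix and the spectral gap of \eqref{lin} are
\[
M(\lambda):=\frac\lambda K-\mathsf A(\lambda\bt),\qquad\Lambda:=-\sup\{\re\lambda:\det M(\lambda)=0,\ \lambda\ne0\}.
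\]

\begin{theorem}\label{thm_gap}
Assume \eqref{H}. There is $K_0$, depending only on $\cG,a,\cT$, such that for $K\ge K_0$
\begin{equation}\label{gap}
\Lambda=\frac{2\pi^2}{\bar\tau}\,\ell(\Gamma)^2\big(1+O(K^{-1/b})\big),
\end{equation}
and every solution of \eqref{lin} satisfies, for $t\ge0$,
\begin{equation}\label{lindecay}
D_H(t)\le Ce^{-\Lambda t}D_H(0),\qquad Y_H(t)\le C\big((1+t)^{-1/2}+\Lambda^{1/2}\big)e^{-\Lambda t}D_H(0).
\end{equation}
\end{theorem}

\begin{proof}
For $k\in\cH_\Z$ put
\[
\xi_k:=2\pi J(k)/m,\qquad x_k:=2\pi Bk=2\pi k-\xi_k\bt,\qquad\text{so that}\quad J(x_k)=\xi_k/K .
\]
The matrix $\mathsf A(z)$ is periodic under $2\pi\ii\Z^\cE$, and $\mathsf A(z+dh)=e^{h}\mathsf A(z)e^{-h}$, where $e^h$ is diagonal.

\medskip\noindent{\bf Step I} (one root for each short lattice vector). Zero is a simple eigenvalue of $\mathsf A(0)$. For small $z$ it continues to a holomorphic eigenvalue $\beta(z)$, with left eigenvector $p+O(|z|)$ normalized to have sum one. If $z$ satisfies \eqref{harm}, then
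\[
(\mathsf A(z)\mathbf 1)_i=-J(z)+\frac12\sum_{e\in\cE_i}w_ez_e^2+O(|z|^3).
\]
Pairing with the left eigenvector gives $\beta(z)=-J(z)+\frac12\sum_ep_iw_ez_e^2+O(|z|^3)$.

Let $r_1$ be a small constant and $\mathcal I:=\{k:\|x_k\|\le r_1\}$. For $k\in\mathcal I$, consider $\lambda=\ii\xi_k+s$ with $|s|\le r_1$, and put $z=s\bt^\natural-\ii x_k^\natural$. Then $M(\lambda)$ is conjugate to $\lambda/K-\mathsf A(z)$. The conjugating diagonal matrix and its inverse are bounded and holomorphic in $s$. Both $z$ and $\lambda/K=\ii J(x_k)+s/K$ are $O(r_1)$. Therefore, on this disc, $F_k(s)M(\lambda)^{-1}$ is bounded and holomorphic and $\det M(\lambda)/F_k(s)$ is holomorphic without zeros, where
\[
F_k(s):=\frac\lambda K-\beta(z)=ms-\frac12\sum_ep_iw_ez_e^2+O(|z|^3).
\]
For $r_1$ small we have $|F_k'-m|\le m/2$ on the disc, and $F_k(0)=O(\|x_k\|^2)$. So $s\mapsto s-F_k(s)/m$ is a contraction of the disc. It follows that $\det M$ has exactly one zero $\lambda_k$ there, that this zero is simple, and that
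\begin{equation}\label{roots}
\lambda_k=\ii\xi_k-\frac{\|x_k\|^2}{2m}+O(\|x_k\|^3),\qquad\|M(\lambda)^{-1}\|\le\frac{C}{|\lambda-\lambda_k|}\quad\text{on the disc}.
\end{equation}
We take $r_1$ so small that $-\re\lambda_k\ge\|x_k\|^2/(4m)$.

For distinct $k,l\in\mathcal I$ we have $2\pi\|k-l\|\le2r_1+|\xi_k-\xi_l|\,\|\bt\|$. Hence $|\xi_k-\xi_l|\ge4r_1$ if $r_1$ is small. Since $|\xi_k|\le CK$, we get $|\mathcal I|\le CK$.

\medskip\noindent{\bf Step II} (no other root is near the axis). For $\re\lambda>0$ the matrix $M(\lambda)$ is strictly diagonally dominant, hence invertible.

Suppose that $(\ii\eta-\mathsf A(\ii x))\zeta=0$ with $\eta,x$ real and $\zeta\ne0$. At an index $i$ maximizing $|\zeta_i|$, we have $|w_i+\ii\eta||\zeta_i|\le w_i|\zeta_i|$. This forces $\eta=0$ and $\zeta_i=e^{-\ii x_e}\zeta_j$ for all $e=(i,j)\in\cE_i$. By strong connectivity the last relation holds on every arc, so the class of $x$ lies in $2\pi\cH_\Z$.

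The torus $\cH/2\pi\cH_\Z$ and the set of admissible weights are compact, and $\|M(\lambda)^{-1}\|\le CK/|\lambda|$ when $|\re\lambda|\le1$ and $|\lambda|\ge CK$. Consequently, for each $r>0$, we have $\|M(\ii\xi)^{-1}\|\le C_r$ unless
\[
|\xi|/K\le r\quad\text{and}\quad\|\xi\bt-2\pi k\|\le r\quad\text{for some }k\in\cH_\Z .
\]
In the exceptional case, applying $J$ gives $|\xi-\xi_k|\le Cr$, and then $\|x_k\|\le Cr$. Fix $r$ with $Cr\le r_1/2$.

We have $M(\ii\xi+s)-M(\ii\xi)=O(|s|)$ for small $s$. Hence there is a constant $\sigma_0\in(0,r_1/2)$ such that $\|M(\lambda)^{-1}\|\le C$ in the strip $|\re\lambda|\le\sigma_0$, outside the discs of Step I. By \eqref{mink}, $\ell\le CK^{-1/b}$. For large $K$ the gap is therefore attained at a root $\lambda_k$ with $0<\|x_k\|\le C\ell$, and \eqref{roots} gives \eqref{gap}. We enlarge $K_0$ so that $\Lambda\le\min\{1,\sigma_0/4,1/(2\tau)\}$.

\medskip\noindent{\bf Step III} (decay). Let $|H|\le1$. Choose a smooth function $\psi$ equal to $0$ for $t\le\tau$ and to $1$ for $t\ge2\tau$. Then $v=\psi H$ satisfies $\dot v=K(\cL v+g)$ with
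\[
g_i(t)=K^{-1}\dot\psi(t)H_i(t)+\sum_{e=(i,j)\in\cE_i}w_e\big(\psi(t)-\psi(t-\tau_e)\big)H_j(t-\tau_e).
\]
The function $g$ is supported in $[\tau,3\tau]$, bounded by $C$, and $CK$-Lipschitz. In the strip, its Laplace transform thus obeys $|\hat g(\lambda)|\le C\min\{1,K/|\lambda|\}$. Moreover $\hat v=M^{-1}\hat g$.

Since $|\mathcal I|\le CK$, there is $\sigma\in[\sigma_0/2,\sigma_0]$ at distance at least $c/K$ from every $-\re\lambda_k$. On the line $\re\lambda=-\sigma$ we have $|\hat v|\le CK$. Throughout the strip we have $|\hat v|\le CK^2/|\lambda|^2$ for $|\lambda|\ge CK$. Moving the inversion contour to this line, we obtain
\[
H(t)=c_0\mathbf 1+\sum_{\substack{k\in\mathcal I\setminus\{0\}\\ \re\lambda_k>-\sigma}}c_ke^{\lambda_kt}+O(K^2e^{-\sigma t}),\qquad t\ge2\tau,
\]
where the vectors $c_k$ are bounded by \eqref{roots}.

Let $t\ge1/\Lambda\ge cK^{2/b}$. The remainder is then $O(e^{-\Lambda t})$, and
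\[
\sum_{k\in\mathcal I\setminus\{0\}}e^{(\re\lambda_k+\Lambda)t}\le\sum_{k\in\mathcal I\setminus\{0\}}e^{1+\re\lambda_k/\Lambda}\le C\sum_{x\in\Gamma}e^{-c\|x\|^2/\ell^2}\le C.
\]
The last step holds because $\Gamma$ has at most $(2R+1)^b$ points of norm at most $R\ell$. This proves the first bound in \eqref{lindecay} for $t\ge1/\Lambda+\tau$. For earlier times it follows from comparison. The second bound follows from \eqref{grad} for $t\le1/\Lambda$. For later times, \eqref{grad} gives $Y_H(t)\le C\Lambda^{1/2}D_H(t-1/\Lambda)$, and we use the first bound.
\end{proof}

\begin{remark}\label{rem_slow}
Let $\lambda=\lambda_k=-\Lambda+\ii\xi$ attain the gap, and let $M(\lambda)\zeta=0$ with $\max_i|\zeta_i|=1$. We call $\zeta e^{\lambda t}$ a slow mode. The proof gives $|\xi|\ge c$, $\|x_k\|\le C\ell$ and $\xi=\xi_k+O(\ell^3)$. Applying \eqref{grad} to the slow mode on $[-1/\Lambda,0]$, we also get
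\begin{equation}\label{slow}
|\zeta_je^{-\lambda\tau_e}-\zeta_i|\le C\Lambda^{1/2}\qquad\text{for all }e=(i,j).
\end{equation}
In particular, $|\zeta_i|=1+O(\Lambda^{1/2})$ for all $i$.
\end{remark}

\section{Asymptotic synchronization: the sharp exponential rate}\label{sec_nl}

We now show that the gap governs the nonlinear system, with no loss in the exponent or in the prefactor.

\begin{theorem}\label{thm_nl}
Assume \eqref{H}, $0<D<\pi-2a$ and $K\ge K_0$. There is $C$, depending only on $\cG,a,D,\cT$, such that the following hold.
\begin{itemize}
\item[(i)] Every solution of \eqref{main} with $D_{\theta-\theta^*}(0)\le D$ satisfies, for $t>0$,
\[
D_{\theta-\theta^*}(t)\le Ce^{-\Lambda t},\qquad d_\omega(t)\le C\kappa\big((1+t)^{-1/2}+\Lambda^{1/2}\big)e^{-\Lambda t}.
\]
\item[(ii)] Some such solution satisfies $D_{\theta-\theta^*}(t)\ge C^{-1}e^{-\Lambda t}$ for all $t\ge0$.
\item[(iii)] We have $\liminf_{t\to\infty}e^{\Lambda t}D_{\theta-\theta^*}(t)>0$ for an open dense subset, in the uniform norm, of the initial data with $D_{\theta-\theta^*}(0)<D$.
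\end{itemize}
\end{theorem}

\begin{proof}
Let $u=\theta-\theta^*$. Given $t_1\ge0$, put
\[
v:=u-P_{t_1}u,\qquad W(t):=\Lambda^{-1/2}\max_{t_1\le s\le t}e^{\Lambda(s-t_1)}Y_u(s).
\]
In \eqref{nl} we have $|g(s)|\le C\Lambda W(t)^2e^{-2\Lambda(s-t_1)}$ for $t_1\le s\le t$. Also $\sum_{n\ge0}e^{-\Lambda n}\le C/\Lambda$ and $\sum_{0\le n\le r}(1+r-n)^{-1/2}e^{-\Lambda n}\le C\Lambda^{-1/2}$. Hence Lemma \ref{lem_force}(ii) and \eqref{lindecay} give
\begin{equation}\label{boot}
D_v(t)+\Lambda^{-1/2}Y_v(t)\le CW(t)^2e^{-\Lambda(t-t_1)}.
\end{equation}

\medskip\noindent{\bf Step I} (upper bound). Let $A\ge1$ and $t_1=2A/\Lambda$. By Lemma \ref{lem_nlgrad}, $Y_u^2\le C\Lambda/A$ on $[A/\Lambda,\infty)$. Using \eqref{lindecay} and Lemma \ref{lem_force}(ii) from time $A/\Lambda$, we find
\[
D_u(t_1)\le Ce^{-A}+C/A\le C/A .
\]
On $[t_1,t_1+1/\Lambda]$ we have $W\le CA^{-1/2}$. At later times, \eqref{lindecay} gives $Y_{P_{t_1}u}(t)\le CA^{-1}\Lambda^{1/2}e^{-\Lambda(t-t_1)}$. Together with \eqref{boot}, this yields
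\[
W(t)\le CA^{-1/2}+CW(t)^2\qquad\text{for all }t\ge t_1,
\]
with $C$ independent of $A$. Fix $A$ large. By continuity, $W\le2CA^{-1/2}$ at all times.

Thus $Y_u(t)\le C\Lambda^{1/2}e^{-\Lambda t}$ for $t\ge t_1$, and $D_u(t)\le Ce^{-\Lambda t}$ by \eqref{lindecay} and \eqref{boot}. For $t\le t_1$ we use Lemmas \ref{lem_sub} and \ref{lem_nlgrad}. Since $d_\omega\le2\max_i|\dot u_i|\le CKY_u$, assertion (i) follows.

\medskip\noindent{\bf Step II} (lower bound). Let $H=\re(\zeta e^{\lambda t})$ for a slow mode, and let $u^\delta$ solve \eqref{nl} with initial data $\delta H$. Take $t_1=0$. By \eqref{slow} and \eqref{boot}, $W(0)\le C\delta$ and $W\le C\delta+CW^2$. For $\delta$ below a small constant, we get $W\le C\delta$ and
\begin{equation}\label{shadow}
D_{u^\delta-\delta H}(t)\le C\delta^2e^{-\Lambda t}.
\end{equation}
By comparison, $D_H(t)$ is the oscillation of $H$ over $[t-\tau,\infty)$. The function $H$ tends to zero, and one of its components has modulus $e^{-\Lambda s}$ at some $s\in[t,t+\pi/|\xi|]$. So $D_H(t)\ge ce^{-\Lambda t}$. Fixing $\delta$ small in \eqref{shadow} proves (ii).

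\medskip\noindent{\bf Step III} (generic data). Here all parameters are fixed, and constants may depend on them. Let $\zeta^*\ne0$ be a row vector with $\zeta^*M(\lambda)=0$. Define
\[
Q_u(t):=\sum_i\zeta_i^*\Big(\frac{u_i(t)}K+\sum_{e=(i,j)\in\cE_i}w_e\int_{t-\tau_e}^te^{\lambda(t-s-\tau_e)}u_j(s)\,ds\Big).
\]
Differentiation gives $\dot Q_u=\lambda Q_u+\zeta^*g$. In particular, $Q$ vanishes on $\mathbf 1$ and on $\bar\zeta e^{\bar\lambda t}$, and the first fact implies $|Q_u|\le CD_u$. By Step I, the limit
\[
\mathcal C(u):=\lim_{t\to\infty}e^{-\lambda t}Q_u(t)=Q_u(0)+\int_0^\infty e^{-\lambda t}\zeta^*g(t)\,dt
\]
exists. It suffices to show that $\mathcal C\ne0$ on an open dense set.

The function $\mathcal C$ is real analytic in the initial data. Indeed, given real data, choose $t_1$ so that $\Lambda^{-1/2}D_u(t_1)$ is small. Nearby complex data have solutions on $[0,t_1]$ that depend holomorphically on the data and keep this smallness. Estimate \eqref{boot} holds for complex solutions as long as $Y_u\le1$. The continuity argument for $W$ then shows that they are global, with $|g|\le Ce^{-2\Lambda t}$ uniformly. Hence the integral converges uniformly in a complex neighborhood.

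Finally, $\mathcal C(u^\delta)=\frac\delta2\,\zeta^*M'(\lambda)\zeta+O(\delta^2)$. This is nonzero for small $\delta>0$, since $\lambda$ is a simple zero of $\det M$. The set of data with $D_u(0)<D$ is open and convex, so the zero set of $\mathcal C$ is relatively closed and has empty interior.
\end{proof}

\section{Asymptotic synchronization: typical and optimal delays}\label{sec_typ}

We first construct the state that attracts the histories in a half circle.

\begin{lemma}\label{lem_state}
Let $\cT\subset(0,\infty)^\cE$ be compact. Suppose that $\bt\in\cT$, and that $1/\kappa$ and $\max_i|\Omega_i|/\kappa$ are small enough, depending on $\cG$ and $\cT$. Then \eqref{main} has a unique phase-locked state with $\varphi_1=0$ and $(\nu,\varphi)$ in a fixed small neighborhood of zero. It depends smoothly on the parameters, and $|\nu|+|\varphi|\le C\max_i|\Omega_i|/\kappa$.
\end{lemma}

\begin{proof}
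We have to solve
\[
\frac{\Omega_i}K-\frac\nu K+\sum_{(i,j)\in\cE_i}\sin(\varphi_j-\varphi_i-\nu\tau_{ij})=0,\qquad i=1,\dots,N.
\]
We regard $\Omega/K$, $1/K$ and $\bt$ as parameters. For $\Omega/K=0$, the origin is a solution. At $1/K=0$ the derivative there is $(\nu,\varphi)\mapsto\big(\sum_{(i,j)\in\cE_i}(\varphi_j-\varphi_i-\nu\tau_{ij})\big)_i$. If this vector vanishes, pairing it with the stationary vector for the weights $w\equiv1$ gives $\nu=0$. Then $\varphi$ is constant, hence zero. The implicit function theorem applies, uniformly on $\cT$.
\end{proof}

From now on $\theta^*$ is this state, and $\Lambda(\kappa,\bt)$ is its gap. For fixed natural frequencies, the weights $w_e$ tend to $1$ as $\kappa\to\infty$, locally uniformly in $\bt$. Let $\bar\tau_1$ and $V_1$ be the values of $\bar\tau$ and $V$ for $w\equiv1$. Thus $V_1$ depends only on $\cG$, and $\bar\tau_1$ is linear in $\bt$. We set
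\begin{equation}\label{Lstar}
\Lambda_*:=\frac{2\pi^2}{\bar\tau_1}\left(\frac{(N-1)V_1}{\kappa\,\bar\tau_1}\right)^{2/b}.
\end{equation}

The space $\mathrm{SL}_b(\R)/\mathrm{SL}_b(\Z)$ of lattices of covolume one carries a unique invariant probability measure. We write $\mathbf L$ for a lattice with this law; for $b=1$ it is $\Z$. We use the following form of the equidistribution of expanding horospheres. It is \cite[Theorem 4]{Ma10} applied to the dual lattices, since duality preserves the invariant measure.

\begin{lemma}\label{lem_equi}
Let $b\ge2$, and let $y\in\R^{b-1}$ be random with a density. As $K\to\infty$, the lattice
\[
Z_K(y):=\big\{K^{1/b}(n-qy,\ q/K):n\in\Z^{b-1},\ q\in\Z\big\}
\]
converges in law to $\mathbf L$.
\end{lemma}

\begin{theorem}\label{thm_typ}
Fix $\cG$, the natural frequencies and $D\in(0,\pi)$, and let $\kappa\to\infty$.
\begin{itemize}
\item[(i)] Locally uniformly in $\bt\in(0,\infty)^\cE$, we have $c\kappa^{-2}\le\Lambda\le(\gamma_b+o(1))\Lambda_*$ and
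\[
C^{-1}e^{-\Lambda t}\le\sup_{D_\theta(0)\le D}D_{\theta-\theta^*}(t)\le Ce^{-\Lambda t}\qquad\text{for all }t\ge0 .
\]
If $\bt$ is fixed and the total delays of the directed cycles are rational multiples of one another, then $\Lambda\asymp\kappa^{-2}$.
\item[(ii)] For Lebesgue-almost every $\bt$, we have $\Lambda=\kappa^{-2/b+o(1)}$ and, if $b\ge2$, $\Lambda t_\eps/\log\kappa\to1-1/b$ for every $\eps>0$.
\item[(iii)] If $\bt$ is random with a density on $(0,\infty)^\cE$, then $\Lambda$ is defined with probability tending to one, and $\Lambda/\Lambda_*$ converges in law to $\ell(\mathbf L)^2$.
\item[(iv)] For every closed ball $U\subset(0,\infty)^\cE$ of positive radius, $\sup_{\bt\in U}\Lambda/\Lambda_*\to\gamma_b$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step I} (all delays). By Lemma \ref{lem_state}, the mismatches and $D_{\theta^*}(0)$ are $O(1/\kappa)$. Take $a=(\pi-D)/8$. The two-sided estimate follows from Theorem \ref{thm_nl}(i) with $(\pi+D)/2$ in place of $D$, and Theorem \ref{thm_nl}(ii) with $D/2$ in place of $D$. The bounds on $\Lambda$ follow from \eqref{mink} and \eqref{gap}.

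Directed cycles span the cycle space of a strongly connected digraph. In the rational case, some nonzero $k\in\cH_\Z$ is therefore proportional to the class of $\bt$. Then $Bk=k/(1+K\bar\tau)$, so $\ell\le C/K$. This proves (i).

If $b=1$, the upper bound in \eqref{mink} is an equality with $\gamma_1=1$, and all the assertions follow. We assume from now on that $b\ge2$.

\medskip\noindent{\bf Step II} (coordinates). Choose a directed cycle, and a spanning tree that contains all its arcs but one. Use the coordinates of this tree, with the omitted arc last. The class of $\bt$ is then $T(y,1)$, where $T>0$ is the total delay of the cycle and $y\in\R^{b-1}$. For $k=(n,q)$ we have $k=(n-qy,0)+q\bt/T$. Since $B\bt=\bt/(Km)$,
\begin{equation}\label{R}
Bk=R(n-qy,\ q/K),\qquad R(x,s):=B(x,0)+\frac{s}{Tm}\,\bt .
\end{equation}
Hence $\Gamma=K^{-1/b}RZ_K(y)$. In these coordinates $\det R=K\det B=1/m$. So $R$ and $R^{-1}$ are bounded, and $R$ converges, locally uniformly in $\bt$, to an invertible limit.

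Fix an arc $e=(i,j)$ and put $y'=\tau_e/T$. The $b$ coordinate functionals vanish on $d\R^N$, whereas $\bt\mapsto\tau_e$ does not. These $b+1$ functionals are thus linearly independent. Consequently $\bt\mapsto(y,y')$ is a submersion, and it pulls null sets back to null sets.

\medskip\noindent{\bf Step III} (random and optimal delays). Choose an orthonormal basis of $\cH$ continuously in $w$. Let $\widetilde R$ be the matrix of $R$ with this basis in the target, rescaled to have determinant $\pm1$. By \eqref{gap},
\[
\Lambda/\Lambda_*=(1+o(1))\,\ell\big(\widetilde RZ_K(y)\big)^2 .
\]
Lemma \ref{lem_equi} still applies if the law of $\bt$ is reweighted by a bounded nonnegative function. Therefore $(\bt,Z_K(y))$ converges in law to a pair $(\bt,\mathbf L)$ with independent entries. The matrix $\widetilde R$ converges to a continuous function of $\bt$. The function $\ell$ is continuous, and the law of $\mathbf L$ is invariant under matrices of determinant $\pm1$. This proves (iii).

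For $\eta>0$, the set of lattices with $\ell^2>\gamma_b-\eta$ is open and nonempty, so it has positive measure. Applying (iii) to the uniform law on $U$ shows that $\sup_U\Lambda/\Lambda_*>\gamma_b-\eta$ for all large $\kappa$. Together with (i), this proves (iv).

\medskip\noindent{\bf Step IV} (typical delays). Let $\langle x\rangle$ be the distance from $x$ to $\Z$. For almost every $(y,y')$ and every $\eta>0$, there is $c>0$ such that
\begin{equation}\label{dioph}
\langle qy'\rangle\prod_{l=1}^{b-1}\langle qy_l\rangle\ge c|q|^{-1-\eta}\qquad\text{for all }q\in\Z\setminus\{0\}.
\end{equation}
Indeed, for $0<s<1$, the power $-s$ of the left side has a finite integral over the unit cube, independent of $q$. Taking $s(1+\eta)>1$, we obtain \eqref{dioph} from Markov's inequality and the Borel--Cantelli lemma. Fix $\bt$ with this property; constants may now depend on $\bt$ and $\eta$.

Let $k=(n,q)$ index a slow mode. By Remark \ref{rem_slow} and \eqref{R},
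\[
|n-qy|\le C\ell,\qquad|q|\le CK\ell\le CK^{1-1/b}.
\]
For large $K$ we have $q\ne0$, since otherwise $k=0$. Now \eqref{dioph} gives
\[
\big(K^{1/b}\ell\big)^{b-1}\cdot\big(K^{1/b-1}|q|\big)\cdot\langle qy'\rangle=\ell^{\,b-1}|q|\langle qy'\rangle\ge cK^{-\eta}.
\]
Each of the three factors on the left is bounded above, and $\eta$ is arbitrary. Hence
\begin{equation}\label{three}
\ell=K^{-1/b+o(1)},\qquad|q|=K^{1-1/b+o(1)},\qquad\langle qy'\rangle=K^{o(1)}.
\end{equation}
In particular $\Lambda=\kappa^{-2/b+o(1)}$.

\medskip\noindent{\bf Step V} (synchronization time). For $t\ge1/\Lambda$, Theorem \ref{thm_nl}(i) gives $d_\omega(t)\le CK^{1-1/b}e^{-\Lambda t}$. Thus $\Lambda t_\eps\le(1-1/b)\log K+O(1)$ for fixed $\eps$.

For the converse, note that the last coordinate of $x_k$ is $2\pi q-\xi_kT$. Remark \ref{rem_slow} therefore gives $\xi=2\pi q/T+O(\ell)$. By \eqref{slow} and \eqref{three}, on the arc $e=(i,j)$ fixed in Step II,
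\[
|\xi|=K^{1-1/b+o(1)},\qquad\rho:=|\zeta_i-\zeta_j|\ge c\langle qy'\rangle-C\ell=K^{o(1)} .
\]
Consider the solution $\theta^*+u^\delta$ from \eqref{shadow}, with $\delta=c_0\rho$ and $c_0$ a small constant. It satisfies $D_\theta(0)\le D$, and
\[
u_i^\delta(s)-u_j^\delta(s)=\delta\re\big((\zeta_i-\zeta_j)e^{\lambda s}\big)+O(\delta^2e^{-\Lambda s}).
\]
Every interval $[t,t+2\pi/|\xi|]$ contains two times, $\pi/|\xi|$ apart, at which this difference has opposite signs and modulus at least $c\rho^2e^{-\Lambda t}$. By the mean value theorem, $d_\omega\ge c|\xi|\rho^2e^{-\Lambda t}$ at some time after $t$. Consequently
\[
\Lambda t_\eps\ge\log\big(c|\xi|\rho^2/\eps\big)=\big(1-1/b+o(1)\big)\log K,
\]
which finishes the proof of (ii).
\end{proof}

\begin{remark}\label{rem_long}
Long delays at fixed coupling are covered by scaling. Multiplying $\bt$ by $L$ is equivalent to multiplying $\kappa$ and $\Omega$ by $L$ and slowing time by the factor $L$. Step IV used only that $R$ and $R^{-1}$ are bounded. Fix $\kappa$, and suppose that $\max_i|\Omega_i|/\kappa$ is small enough, depending on $\cG$ and $\bt$. As $L\to\infty$, the rate for the delays $L\bt$ is then $L^{-1-2/b+o(1)}$ for almost every $\bt$. It is of order $L^{-3}$ on a ring or for equal delays.
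\end{remark}

\section{Examples}\label{sec_ex}

\subsection{The directed ring}
Let $T$ be the total delay around the ring. For $w\equiv1$ we have $p_i=1/N$, $\bar\tau_1=T/N$ and $V_1=1/N$. Hence, for every choice of positive delays,
\[
\Lambda=(1+o(1))\,\frac{2\pi^2N(N-1)^2}{\kappa^2T^3}.
\]
Adding a single arc gives $b=2$ and raises the typical rate to $\kappa^{-1+o(1)}$. The optimal constant is then $\gamma_2=2/\sqrt3$, that of the hexagonal lattice. With seven added arcs it is $\gamma_8=2$, that of the lattice $E_8$ \cite{CS99}.

\subsection{The all-to-all network}
With equal delays, convergence to the locked state has rate of order $\kappa^{-2}$, as on the ring. For almost every choice of pair-dependent delays, the rate is $\kappa^{-2/(N-1)^2+o(1)}$.

The simulations of \cite{CCCP} take $N=10$ and multiply a fixed matrix of delays by a factor $L$. For this size, Remark \ref{rem_long} gives relaxation times of order $L^3$ on the ring and $L^{1+2/81+o(1)}$ on the all-to-all network. This agrees with the contrast observed there, although we have not verified our hypotheses for the parameters of those simulations.

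\end{document}
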